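# The Saturation Order of Probabilistic Attention

Claude

*Autonomous unpublished manuscript*

### Optimal Positive Approximation of Smooth Conditional Distributions

**Abstract.** A probabilistic transformer approximates a regular conditional distribution on $[0,1]^d$ by an input-dependent convex combination of $N$ fixed probability measures. We determine how much this mechanism can gain from smoothness. For $d\ge7$ and conditional densities of smoothness $s\ge3$ in the input, the optimal error in a uniform version of total variation is
$$N^{-\min\{s/d,\;2/(d-3)\}+o(1)}.$$
Probabilistic attention therefore saturates, but it beats the Korovkin rate $N^{-2/d}$ of positive linear methods by exactly three dimensions. In the $1$-Wasserstein distance, we exhibit one analytic target of finite rank that requires $N\gtrsim\epsilon^{-(d-3)/4}$, however large the network is. As an application, we find the exact exponent for polyhedral approximation of the semidefinite cone of any fixed order at least eight.

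**Keywords:** Regular Conditional Distributions · Probabilistic Transformers · Saturation · Nonnegative Rank · Curse of Dimensionality

## 1 Introduction

Kratsios [12] proved that every continuous regular conditional distribution (RCD) can be approximated by a *probabilistic transformer* (PT), uniformly on compact sets in the $1$-Wasserstein distance $\mathcal W_1$. The output of a PT is a mixture
$$\hat T(x)=\sum_{i=1}^N w_i(x)\,\mu_i. \tag{1}$$
The *gate* $w$ is a neural network followed by a softmax. The *values* $\mu_i$ are probability measures that do not depend on $x$.

For Lipschitz targets on $[0,1]^d$, the error obtained in [12] is $O(N^{-1/d})$, and that paper asks when the model escapes the curse of dimensionality. For real-valued targets, the usual escape is smoothness [2]. However, higher-order methods rely on cancellation, and nothing in (1) can cancel. This leads to three problems.

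1. **Problem 1 - The Value of Smoothness:** *What is the best rate at which (1) can approximate RCDs with smooth densities?*
2. **Problem 2 - The Korovkin Barrier:** *Can a positive method be more than second-order accurate if its coefficients depend nonlinearly on the target?*
3. **Problem 3 - Analytic Targets:** *Does the curse of dimensionality disappear when the target is analytic and has finite rank?*

We solve the first problem at the level of exponents for all $d\ge7$. The answer to the second is yes, and the answer to the third is no.

**Informal Theorem 1 (Attention Saves Exactly Three Dimensions).** *For $d\ge7$, approximating all RCDs with $C^4$ densities to accuracy $\epsilon$ takes $N=\epsilon^{-(d-3)/2+o(1)}$ values. Further smoothness does not improve the exponent.*

**Informal Theorem 2 (Analyticity Does Not Lift the Curse).** *There is an analytic RCD that signed weights represent exactly with $O(d^2)$ values, but for which every PT with $\mathcal W_1$-error $\epsilon$ has $N\gtrsim\epsilon^{-(d-3)/4}$.*

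**Connection to Classical Saturation.** Positive *linear* operators of rank $N$ cannot approximate all quadratics faster than $N^{-2/d}$. This phenomenon goes back to Korovkin [11]; see [16, 17] for operators of finite rank. Indeed, accuracy $\epsilon$ on quadratics forces the representing measure at $x$ to concentrate within $O(\sqrt\epsilon)$ of $x$, which yields a diagonally dominant matrix of order $\asymp\epsilon^{-d/2}$. This argument needs linearity.

Constrained widths [8] allow nonlinear coefficients, but they constrain only the approximant. Nonnegativity then costs nothing, since one may add a small constant. In (1), every *summand* must be nonnegative.

**Connection to Nonnegative Factorization.** Formula (1) is a nonnegative factorization of a kernel. Our construction builds on three earlier ideas:

- the iterated folding of Ben-Tal and Nemirovski [3];
- the sharing of generators between separated caps of a convex surface, due to Shitov [15] and to Kwan, Sauermann and Zhao [13];
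- the Fefferman–Phong decomposition of a nonnegative function [10].

In [13, 15], the convex surface is the object being represented. Here we introduce many auxiliary paraboloids, and their overlap determines the exponent.

The closest lower bound we know is that of de Gois, Santos and Vieira [7]. They exclude exact finite classical simulation of $|\langle x,y\rangle|^2$ on $\mathbb C^4$ by comparing averages on and near its zero set, using the smoothing of a Radon-type transform. See [5] for further results in that model, which allows shared randomness. We make a similar comparison. To obtain a sharp exponent, we combine a planar $L^2$ incidence estimate, in the spirit of [6], with the conditioning used for direct sums in [1].

### 1.1 Notation

Let $\mathcal X=[0,1]^d$. An *$N$-mixture* is a map (1) with a continuous gate $w$ into the simplex $\Delta_N$ and arbitrary probability measures $\mu_i$. It is a PT if the values are finitely supported and $w=\operatorname{Softmax}_N\circ\hat f$ for a feedforward network $\hat f$. We fix a continuous non-polynomial activation function.

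For $s=m+\alpha$ with $m$ an integer and $0<\alpha\le1$, we write $C^s=C^{m,\alpha}$. The $C^0$ norm is the supremum norm. Let $F(x)=\kappa(x,y)\,\nu(dy)$ be a family of signed measures, with $\kappa$ continuous in $x$ and Borel in $y$. Set
$$\|F\|_s=\int\|\kappa(\cdot,y)\|_{C^s(\mathcal X)}\,\nu(dy).$$
This does not depend on the dominating measure $\nu$. The norm $\|\cdot\|_0$ dominates the total variation at every input. We define
$$E_N(f)=\inf\{\|f-\hat T\|_0:\ \hat T\text{ is an $N$-mixture}\}.$$

A *dictionary* is a finite set of nonnegative functions. It *$\epsilon$-generates* $g$ if some nonnegative combination of its elements is uniformly within $\epsilon$ of $g$. Finally, put
$$\theta_d^-=\max\Big\{d-3,\frac{d-1}2\Big\},\qquad \theta_d^+=\max\Big\{d-3,\frac{d+1}2\Big\}.$$
Both equal $d-3$ when $d\ge7$. Constants $c,C>0$ may depend on the dimensions and other fixed parameters, but not on $N$ or $\epsilon$.

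## 2 Main Approximation Results

### 2.1 The Optimal Rate for Smooth RCDs

**Theorem 1 (Saturation of Probabilistic Attention).** *Let $d\ge2$, $D\ge1$, $s\ge3$, $B\ge2$ and $\eta>0$. For every $N$,*
$$c\,N^{-\min\{s/d,\ 2/\theta_d^-\}}\ \le\ \sup_{\|f\|_s\le B}E_N(f)\ \le\ C\,N^{-\min\{s/d,\ 2/\theta_d^+\}+\eta},$$
*where $f$ ranges over maps $\mathcal X\to\mathcal P_1([0,1]^D)$. In particular, for $d\ge7$ the optimal rate is $N^{-\min\{s/d,\,2/(d-3)\}+o(1)}$.*

*The upper bound is achieved with gates $\operatorname{Softmax}_N(\hat f+\beta)$. Only the bias $\beta\in\mathbb R^N$ and the values depend on the target; the network $\hat f$ does not.*

| Method | Optimal rate |
|---|---|
| Signed weights | $N^{-s/d}$ |
| Positive linear operators | $N^{-2/d}$ |
| Probabilistic attention (Theorem 1) | $N^{-2/(d-3)+o(1)}$ |

*Table 1: Rates for $d\ge7$ and $s\ge7/2$.*

Quantizing the values gives a guarantee in the setting of [12].

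**Corollary 1 (PTs Beat Second-Order Accuracy).** *For every $f$ as in Theorem 1, there is a PT with $N$ values such that*
$$\sup_{x\in\mathcal X}\mathcal W_1(f(x),\hat T(x))\le CN^{-\min\{s/d,\,2/\theta_d^+\}+\eta}.$$
*For every $d\ge2$ and small $\eta$, this is faster than $N^{-2/d}$.*

### 2.2 The Scalar Problem

Theorem 1 rests on the following answer to Problem 2.

**Theorem 2 (Positive Dictionaries).** *Let $d\ge2$, $s\ge3$ and $\eta>0$. Let $M(\epsilon)$ be the least size of a dictionary on $\mathcal X$ that $\epsilon$-generates every $g\ge0$ with $\|g\|_{C^s}\le1$. For small $\epsilon$,*
$$c\,\epsilon^{-\max\{d/s,\ \theta_d^-/2\}}\le M(\epsilon)\le C\,\epsilon^{-\max\{d/s,\ \theta_d^+/2\}-\eta}.$$

We indicate informally where the number three comes from. The difficulty lies near a hypersurface on which $g$ vanishes quadratically. It must be resolved at scale $\delta=\sqrt\epsilon$, which costs $\delta^{-d}$ local generators.

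Consider a paraboloid of thickness $\delta$ that curves in $k$ directions. If it is tangent to the hypersurface, then it moves away from the hypersurface everywhere else. One generator can therefore serve all $\delta^{-k/2}$ cells along the paraboloid, and the cost drops to $\delta^{-(d-k/2)}$. In return, about $(\ell/\delta)^{k/2-1}$ unwanted copies of height $\delta^2$ pile up at distance $\ell$ from the hypersurface. They fit under $\ell^2$ exactly when $k\le6$.

## 3 The Curse of Dimensionality for an Analytic Target

Put $n=d-1$. For $x=(u,t)$ and $y=(v,\tau)$ in $\mathbb R^n\times\mathbb R$, let
$$\ell(x,y)=t-\tau-u\cdot v.$$
On $Y^+=[-1,2]^n\times[-2d,2d]$, define
$$f_\star(x)(dy)=\frac{\ell(x,y)^2}{Z(x)}\,dy,\qquad Z(x)=\int_{Y^+}\ell(x,y)^2\,dy.$$
This RCD is analytic, and its range spans a space of dimension at most $\binom{d+2}2$. Signed weights thus represent it exactly with that many values.

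**Theorem 3 (Wasserstein Complexity of $f_\star$).** *Let $d\ge2$ and $\eta>0$, and let $\epsilon$ be small.*

1. ***Lower Bound:*** *Every $N$-mixture with $\int_{\mathcal X}\mathcal W_1(f_\star(x),\hat T(x))\,dx\le\epsilon$ has $N\ge c\,\epsilon^{-\theta_d^-/4}$.*
2. ***Upper Bound:*** *Some PT with $N\le C\epsilon^{-d/4-\eta}$ has $\sup_x\mathcal W_1(f_\star(x),\hat T(x))\le\epsilon$.*

The lower bound holds for every depth, width and quantization level. It does not conflict with the efficient approximation of tree classes in [12], whose construction uses point masses that move with the input.

## 4 Application: Polyhedral Approximation of Semidefinite Constraints

A *lift of size $N$* of a cone $P$ expresses $P$ as a projection of a cone defined by homogeneous linear equations and $N$ homogeneous linear inequalities. Let $\operatorname{xc}_m(\epsilon)$ be the least size of a lift of a cone $P$ of real symmetric $m\times m$ matrices satisfying
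$$\{X+\epsilon\operatorname{tr}(X)I:\ X\succeq0\}\subseteq P\subseteq\{X:\ X\succeq0\}.$$
For a second-order cone of fixed dimension, the analogous size is $O(\log(1/\epsilon))$ [3]. The semidefinite lower bounds in [4, 9] concern growing order. We determine the dependence on $\epsilon$ at fixed order.

**Corollary 2 (Exact Exponent).** *For every fixed $m\ge8$, $\operatorname{xc}_m(\epsilon)=\epsilon^{-(m-4)/2+o(1)}$ as $\epsilon\to0$.*

## 5 Conclusion

In dimension $d\ge7$, probabilistic attention saturates at order $2/(d-3)$. The obstruction comes from the convex combination itself, so a larger network cannot remove it.

Several questions remain. Our exponents do not match for $2\le d\le6$, and we do not treat $s<3$ or estimate the size of the gating network. The sharp rate is proved in the norm $\|\cdot\|_0$. In the weaker distance $\mathcal W_1$, Theorem 3 places the exponent of $f_\star$ between $(d-3)/4$ and $d/4$ but does not determine it.

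## Appendix A: Background

We use the following standard facts.

- **Universal approximation [14].** Networks with a continuous non-polynomial activation are dense in $C(\mathcal X,\mathbb R^N)$.
- **Auerbach bases.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- **Smoothing.** Let $\phi$ be a smooth, compactly supported probability density, and let $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$. Integrating over a coupling gives $\|(\mu-\mu')*\phi_\delta\|_{L^1}\le C\,\mathcal W_1(\mu,\mu')/\delta$.

## Appendix B: Proof of the Main Results

Every dictionary below depends only on the stated bounds, and never on the individual function being approximated.

### B.1 Technical Lemmata

**Lemma 1 (Functions Bounded Away from Zero).** *Let $V$ be a space of bounded functions on a set. Suppose that $V$ contains the constants and has dimension at most $m$, and let $0<\alpha<\beta$. There is a dictionary of size $C(m,\beta/\alpha)$ whose cone contains every $v\in V$ with $\alpha\le v\le\beta$.*

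*Proof.* Take an Auerbach basis $(e_i)$ for the supremum norm. Choose an $\alpha/m$-net inside the set of such $v$, of size at most $(1+2m\beta/\alpha)^m$. If $v_0$ is the net point nearest to $v$, then $v-v_0=\sum c_ie_i$ with $\sum|c_i|\le\alpha$. Hence
$$v=(v_0-\alpha)+\sum_i|c_i|\,\big(1+\operatorname{sgn}(c_i)e_i\big)+\Big(\alpha-\sum_i|c_i|\Big).$$
The functions $v_0-\alpha$, $1\pm e_i$ and $1$ form the dictionary. ∎

Applying Lemma 1 to Taylor polynomials on cubes of side $c\epsilon^{1/s}$ gives the following.

> **(P)** On a fixed cube, the functions with $\|g\|_{C^s}\le B$ and $g\ge1/B$ are $\epsilon$-generated by a dictionary of size $C\epsilon^{-d/s}$.

**Lemma 2 (Lattice Points in Thin Shells).** *Let $1\le k\le6$, $w\in\mathbb R^k$ and $X\ge2$. For every interval $I\subset(-\infty,X^2]$ of length one,*
$$\#\{q\in\mathbb Z^k:\ |q-w|^2\in I\}\le CX^4\log X.$$

*Proof.* For $k\le5$, fix $k-1$ coordinates. The last then has $O(1)$ possible values.

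For $k=6$, put $S_i(\alpha)=\sum_{q\in\mathbb Z,\,|q-w_i|\le X}\exp(2\pi\mathrm i\alpha\lfloor(q-w_i)^2\rfloor)$. The sum of the six integer parts takes at most eight values. The count is therefore at most
$$8\int_0^1\prod_{i=1}^6|S_i|\le CX^2\max_i\int_0^1|S_i|^4.$$
The last integral is at most the number of integer quadruples with $|q_j-w_i|\le X$ and
$$|h(q_1+q_2-2w_i)-h'(q_3+q_4-2w_i)|\le2,\qquad h=q_1-q_2,\quad h'=q_3-q_4.$$

The case $h=h'=0$ contributes $O(X^2)$. For any other pair $(h,h')$, the integer $h(q_1+q_2)-h'(q_3+q_4)$ takes at most five values. Each value has $O(X\gcd(h,h')/\max\{|h|,|h'|\})$ solutions. Since $H^{-1}\sum_{h=1}^H\gcd(h,H)$ is at most the number of divisors of $H$, the total is $O(X^2\log X)$. ∎

**Lemma 3 (From Dictionaries to Attention).** *Let a dictionary of size $N$ $\epsilon$-generate a bounded set $\mathcal G\subset C^1(\mathcal X)$, where $\epsilon\le1$.*

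1. *There are a network $\hat f$ and a finite set $S\subset(0,\infty)^N$ such that each $g\in\mathcal G$ is within $4\epsilon$ of $\sum_ib_ie^{\hat f_i}$ for some $b\in S$.*
2. *Let $f(x)=\kappa(x,y)\nu(dy)$ be an RCD with $\kappa(\cdot,y)\in\mathcal G$, where $\nu$ has mass at most $B$ and $\epsilon\le1/(8B)$. Then some mixture with gate $\operatorname{Softmax}_N(\hat f+\beta)$ satisfies $\|f-\hat T\|_0\le C\epsilon$.*

*Proof.* Replace each dictionary element by its multilinear interpolant on a fine grid. Interpolation is linear, positive and contractive, so the new dictionary $(a_i)$ is continuous and $2\epsilon$-generates $\mathcal G$. Replace any zero elements by $1$, and normalize so that $\max a_i=1$.

The coefficients needed are now bounded. Round them up to a fine finite set of positive values, and let $\hat f_i$ approximate $\log(a_i+\epsilon')$ with $\epsilon'$ small. This proves the first claim.

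For the second, let $b(y)$ be the first element of $S$ that works for $\kappa(\cdot,y)$. This choice is Borel. The measures $U(x)=\sum_ie^{\hat f_i(x)}b_i\nu$ satisfy $\|U-f\|_0\le4B\epsilon$, so their masses lie within $4B\epsilon$ of one. Normalizing them costs $O(\epsilon)$ in $\|\cdot\|_0$. The result is the mixture with $\beta_i=\log\int b_i\,d\nu$ and $\mu_i=e^{-\beta_i}b_i\nu$. ∎

### B.2 Folding Along Paraboloids

In B.2 and B.3, set
$$n=d-1,\qquad k=\min\{n,6\},\qquad\theta=d-k/2=\theta_d^+.$$
Write points as $(\xi,t)$, with $\xi=(u,z)\in\mathbb R^k\times\mathbb R^{n-k}$. Let $T=2d$ and $\Omega=[0,1)^n\times[-T,T]$. Fix $B\ge1$ and a large integer $R$, and put $K=\lceil\log R\rceil$.

A twice continuously differentiable function $p$ on $[0,1)^n$ is *flat* if
$$|p(0)|\le1,\qquad|\partial_{u_i}p(0)|\le1,\qquad|\partial_{z_i}p|\le1,\qquad|\partial^\gamma p|\le R^{-2}\ \text{ for }|\gamma|=2.$$
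For large $R$, flatness implies $|p|\le T-1$. A function $g$ on $\Omega$ is a *$\delta$-valley* if, for some flat $p$,
$$B^{-1}(\ell^2+\delta^2)\le g\le B(\ell^2+\delta^2),\qquad \ell=t-p(\xi). \tag{2}$$

For $i\in\{0,\dots,R-1\}^k$, $j\in\{0,\dots,R^2-1\}^{n-k}$, $a\in\mathbb Z^k$ and $b\in\mathbb Z$, define the *chart*
$$\Phi_{i,j,a,b}(u,z,t)=\Big(\frac{i+u}R,\ \frac{j+z}{R^2},\ \frac{b+a\cdot u+t}{R^2}\Big).$$
Its image $\Phi_{i,j,a,b}(\Omega)$ is a *cell*.

A *fold* $\pi$ is specified by an index $j$, a class $e\in(\mathbb Z/K\mathbb Z)^k$, a vector $v\in\mathbb Z^k$ with $|v|_\infty\le3R$, and an integer $c$ with $|c|\le(T+12)R^2$. Its cells have the parameters
$$(i,\ j,\ 2i+v,\ |i|^2+v\cdot i+c),\qquad i\equiv e\pmod K.$$
These cells are disjoint and follow a paraboloid. On each of them, $\pi$ is the inverse of the chart. For a function $h$ on $\Omega$, we extend $h\circ\pi$ by zero and restrict it to $\Omega$. The number of folds is at most
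$$C_d\,K^kR^{2d-k}. \tag{3}$$

**Lemma 4 (Folding Lemma).** *Let $R\ge R_0(d,B)$, and let $g$ be a $\delta$-valley with $\delta\le R^{-2}$. There are at most $R^{2n}$ cells $\Phi_\iota(\Omega)\subset\Omega$, belonging to folds $\pi_\iota$, with the following properties.*

1. *Each $g_\iota=R^4\,g\circ\Phi_\iota$ is an $R^2\delta$-valley.*
2. *The remainder $\rho=g-R^{-4}\sum_\iota g_\iota\circ\pi_\iota$ vanishes on these cells and satisfies $R^{-4}/(2B)\le\rho\le g$ elsewhere in $\Omega$.*

*Proof.* Constants in this proof do not depend on $R$.

**Step 1 - Selecting the Cells.** Let $a\in\mathbb Z^k$ be nearest to $R\nabla_up(0)$. For each $\iota=(i,j)$, put
$$\xi_\iota=(i/R,\,j/R^2),\qquad b=\lfloor R^2p(\xi_\iota)\rfloor,\qquad\Phi_\iota=\Phi_{i,j,a,b}.$$
Then $R^2\ell\circ\Phi_\iota=t-p_\iota$, where
$$p_\iota(u,z)=R^2p\big(\xi_\iota+(u/R,\,z/R^2)\big)-b-a\cdot u.$$
We have $|p_\iota(0)|\le1$ and $|\nabla_up_\iota(0)|_\infty\le\frac12+n/R\le1$. The bounds on the $z$-derivatives and second derivatives are preserved. So $p_\iota$ is flat, which proves the first claim.

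On the selected cells $R^2|\ell|\le2T$, so they lie in $\Omega$. Off these cells $R^2|\ell|\ge1$. The cell $\Phi_\iota(\Omega)$ belongs to the fold $\pi_\iota$ with index $j$ and
$$e\equiv i,\qquad v=a-2i,\qquad c=b-a\cdot i+|i|^2.$$

**Step 2 - Locating the Unwanted Copies.** The other cells of $\pi_\iota$ have parameters
$$(i+q,\ j,\ a+2q,\ b+a\cdot q+|q|^2),\qquad q\in K\mathbb Z^k\setminus\{0\}.$$
Let $x=(\xi_x,t_x)\in\Omega$ lie in such a cell, with chart coordinates $(u,z,t)$. The chart formula and flatness give
$$\begin{aligned}R^2t_x&=b+a\cdot(q+u)+|q|^2+2q\cdot u+t,\\ R^2p(\xi_x)&=b+R\nabla_up(0)\cdot(q+u)+O(1).\end{aligned}$$
Therefore
$$m:=R^2\ell(x)=|q-w|^2+O(1),\qquad w=-u-\tfrac12\big(a-R\nabla_up(0)\big). \tag{4}$$
The vector $w$ is bounded, so $m\ge K^2/2>2T$ for large $R$. In particular, no unwanted copy meets a selected cell, and $\rho=0$ on the selected cells.

**Step 3 - Bounding Their Sum.** The point $x$ determines $j$, $i+q$ and $u$, and hence $w$. So different indices $\iota$ whose copies cover $x$ give different solutions $q$ of (4).

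Apply Lemma 2 to $q/K$, with centre $w/K$ and $X^2=8m/K^2$. Since $m\le2TR^2$, at most $Cm^2K^{-4}\log R$ copies cover $x$. Each has height at most $R^{-4}B(4T^2+1)$. For large $R$, their sum is therefore at most
$$CK^{-4}(\log R)\,\ell(x)^2\le\frac{\ell(x)^2}{2B}\le\frac{g(x)}2.$$
Off the selected cells we obtain $\rho\ge g/2\ge R^{-4}/(2B)$. ∎

**Proposition 1 (Smooth Valleys).** *Fix $\eta>0$, $B\ge1$, constants $(B_\gamma)$, and a box $\Omega_0=U\times[-t_*,t_*]$ with $U$ a half-open cube. Let $\epsilon$ be small and $\sqrt\epsilon\le\delta\le L\le1$. Consider the smooth functions $g$ on $\Omega_0$ such that:*

- *$|\partial^\gamma g|\le B_\gamma\,\epsilon^{-1}L^{-|\gamma|}$ for all $\gamma$;*
- *(2) holds for some twice continuously differentiable $p$, not necessarily flat, with $|p|\le t_*/2$ and with first and second derivatives bounded by $B$.*

*They are all $\epsilon$-generated by one dictionary of size at most*
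$$C\epsilon^{-\eta}\max\{\delta^{-\theta},\ \delta^{k-d}L^{-k}\}.$$
*The quadratic polynomials among them lie exactly in its cone.*

*Proof.* Fix $R$ so large that Lemma 4 applies and (3) is at most $R^{2d-k+\eta}$. From now on, constants may depend on $R$.

**Step 1 - Flattening.** Cut $U$ into cubes of a small constant side $\lambda\le R^{-2}/B$. For the cube with corner $\xi_0$, choose $t_0\in\lambda\mathbb Z$ with $|t_0-p(\xi_0)|\le\lambda$. For small $\lambda$, the map
$$\Phi_0(\xi,t)=(\xi_0+\lambda\xi,\ t_0+B\lambda t)$$
sends $\Omega$ into $\Omega_0$. Moreover, $(B\lambda)^{-2}g\circ\Phi_0$ is a $\delta'$-valley with $\delta'=\delta/(B\lambda)\ge\delta$.

There are only $O(1)$ possible maps $\Phi_0$. Outside the chosen boxes $\Phi_0(\Omega)$, the function $g$ lies between two positive constants.

**Step 2 - Iteration.** Let $J\ge0$ be least with $R^{2J}\delta'>R^{-2}$. Then $R^{2J}\le1/\delta$. Apply Lemma 4 recursively, $J$ times.

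On the chosen boxes, this writes $g$ exactly as a sum of at most $CR^{2nJ}\le C\epsilon^{-n}$ terms
$$(B\lambda)^2R^{-4l}\ \rho\circ\pi_l\circ\dots\circ\pi_1\circ\Phi_0^{-1},\qquad 0\le l\le J. \tag{5}$$
Here $\rho$ is a remainder from Lemma 4 if $l<J$, and a final valley if $l=J$.

Let $\mathcal E$ be the partition of $\Omega$ generated by the cells of all folds. It has $O(1)$ parts. On each $E\in\mathcal E$, the function $\rho$ either vanishes or lies between two positive constants.

On $E$, a function $\rho$ of level $l$ is also a signed sum of $O(1)$ functions $(B\lambda)^{-2}R^{4l}g\circ\Psi$. Each $\Psi$ is affine and maps a convex set containing $E$ into $\Omega_0$. Its linear part has the form
$$(u,z,t)\mapsto\lambda\big(R^{-l}u,\ R^{-2l}z,\ BR^{-2l}t+R^{-l}v\cdot u\big),\qquad|v|\le C. \tag{6}$$
Indeed, all charts have bounded slope $a/R$, so composing with one more chart changes $v$ by $O(R^{-l})$. The map between two cells of one fold is a translation composed with a bounded shear $t\mapsto t+v'\cdot u$. This also preserves the form (6).

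**Step 3 - Approximating the Terms.** At level $l$, refine $\mathcal E$ by a grid of mesh $\min\{1,\epsilon^\eta LR^l\}$ in $u$ and $\min\{1,\epsilon^\eta LR^{2l}\}$ in $(z,t)$. By (6), each piece has $\Psi$-image of diameter $O(\epsilon^\eta L)$.

Fix $m\ge3$ with $\eta m\ge n+4$. By Taylor's theorem, on each piece $\rho$ is within
$$CR^{4l}\epsilon^{\eta m-1}\le C\epsilon^{n+2}$$
of a polynomial of degree less than $m$. Where $\rho\ne0$, this polynomial lies between two positive constants. Lemma 1 places it in the cone of $O(1)$ fixed nonnegative functions on that piece, which we extend by zero.

Our dictionary consists of these functions composed with all possible maps in (5). The part of $g$ outside the chosen boxes is treated like a term of level zero, using the partition of $\Omega_0$ generated by all possible boxes.

The total error is $O(\epsilon^2)\le\epsilon$. If $g$ is quadratic, every Taylor expansion is exact. The size of the dictionary is at most
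$$C\epsilon^{-d\eta}\sum_{l\le J}R^{\eta l}\max\{R^l,L^{-1}\}^k\max\{R^{2l},L^{-1}\}^{d-k}\le C\epsilon^{-(d+1)\eta}\max\{\delta^{-1/2},L^{-1}\}^k\,\delta^{k-d}.$$
Renaming $\eta$ completes the proof. ∎

### B.3 The Upper Bound in Theorem 2

Put $\chi_d=\max\{d/s,\ \theta_d^+/2\}$. We first pass from smooth valleys to valleys of finite smoothness.

**Lemma 5 (Valleys of Class $C^s$).** *Let $3<s\le4$, $\eta>0$, and $U=[-c_1,c_1)^n$ with $c_1\le t_*$. Suppose that $\|G\|_{C^s}\le B$ and $\partial_t^2G\ge\frac12$ on $[-2t_*,2t_*]^d$. Suppose also that $\partial_tG(\xi,p(\xi))=0$ on $\overline U$, with $|p|\le t_*/4$. Then the functions*
$$H(\xi,t)=G(\xi,t)-G(\xi,p(\xi))$$
*are $\epsilon$-generated on $U\times[-t_*,t_*]$ by a dictionary of size $C\epsilon^{-\chi_d-\eta}$, for every $\epsilon\le1$.*

*Proof.* We may assume that $\epsilon$ is small. The implicit function theorem bounds $p$ in $C^{s-1}$. Also $H\asymp\ell^2$, where $\ell=t-p(\xi)$.

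**Step 1 - Smoothing.** Let $G_\lambda=G*\phi_\lambda$, where $\phi$ is smooth, compactly supported, and reproduces cubic polynomials. For $|\gamma|\le2$ we have $|\partial^\gamma(G_\lambda-G)|\le C\lambda^{s-|\gamma|}$. For $|\gamma|\ge2$ we have $|\partial^\gamma G_\lambda|\le C_\gamma\lambda^{2-|\gamma|}$.

For small $\lambda$, the function $G_\lambda(\xi,\cdot)$ is uniformly convex on $[-t_*,t_*]$. Its minimizer satisfies $|p_\lambda-p|\le C\lambda^{s-1}$. The implicit function theorem, applied to $\lambda^{-1}(\partial_tG_\lambda)(x_0+\lambda\,\cdot)$, gives $|\partial^\gamma p_\lambda|\le C_\gamma\lambda^{1-|\gamma|}$ for $|\gamma|\ge1$.

Hence $H_\lambda=G_\lambda-G_\lambda(\xi,p_\lambda(\xi))$ satisfies
$$|\partial^\gamma H_\lambda|\le C_\gamma\lambda^{-|\gamma|},\qquad|H_\lambda-H|\le C\lambda^s.$$
At $t=p(\xi)$ we have $H=0$ and $H_\lambda=O(\lambda^{2s-2})$. Since $|\partial_t(H_\lambda-H)|\le C\lambda^{s-1}$, it follows that
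$$|H_\lambda-H|\le C\big(\lambda^{2s-2}+\lambda^{s-1}|\ell|\big). \tag{7}$$

**Step 2 - A Positive Telescoping Sum.** For a small constant $c_0$, set
$$\lambda_j=2^{-j}(c_0\epsilon)^{1/(2s-2)},\qquad\omega_j=\lambda_j^{2s-2}/\epsilon,\qquad\delta_j=\sqrt{\epsilon/\omega_j}=\epsilon\lambda_j^{1-s}.$$
Let $J$ be the last index with $\lambda_J\ge\epsilon^{1/s}$. For $j\le J$, we have $\sqrt\epsilon\le\delta_j\le\lambda_j$ and $\epsilon\le\omega_j\le c_0$. By (7),
$$|H_{\lambda_j}-H|\le C(\omega_j\ell^2+\epsilon).$$

Thus $F=H_{\lambda_0}+C_1\epsilon\asymp\ell^2+\epsilon$ if $C_1$ is large and $c_0$ is small. Define
$$g_j=H_{\lambda_j}-H_{\lambda_{j-1}}+C_2(\omega_jF+\epsilon)\quad(1\le j\le J),\qquad g_0=\Big(1-C_2\sum_{j=1}^J\omega_j\Big)F.$$
Choose $C_2$ large, independently of $c_0$, and then decrease $c_0$. For all $0\le j\le J$ we obtain
$$g_j/\omega_j\asymp\ell^2+\delta_j^2,\qquad|\partial^\gamma(g_j/\omega_j)|\le C_\gamma\epsilon^{-1}\lambda_j^{-|\gamma|}.$$
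Moreover,
$$\sum_{j=0}^Jg_j=H_{\lambda_J}+(C_1+C_2J)\epsilon=H+O(\epsilon\log(1/\epsilon)).$$

**Step 3 - Counting.** Apply Proposition 1 to each $g_j/\omega_j$, with $L=\lambda_j$. Clearly $\delta_j^{-\theta}\le\epsilon^{-\theta/2}$.

For fixed $\epsilon$, the quantity $\delta_j^{k-d}\lambda_j^{-k}$ is a multiple of a power of $\lambda_j$. It is therefore bounded by the larger of its values at $\epsilon^{1/s}$ and at $\lambda_0$. The first is $\epsilon^{-d/s}$. The second is
$$C\epsilon^{-(d-k)/2-k/(2s-2)}\le C\epsilon^{-\theta/2},$$
because $s\ge3$. The logarithmic factors are absorbed by changing $\eta$. ∎

*Proof of the upper bound in Theorem 2.* The substitution $x_i=\sin^2(\pi x_i')$ turns a nonnegative $C^s$ function on $\mathcal X$ into one on $\mathbb R^d$, with comparable norm. We may therefore assume that $g\ge0$ on $\mathbb R^d$ and $\|g\|_{C^s(\mathbb R^d)}\le1$, and approximate on $[0,1)^d$.

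First let $3<s\le4$. We use induction on $d$. For $d=1$, piecewise linear interpolation gives the required exponent $\chi_1=1/2$. Steps 1 and 2 follow the decomposition of [10].

**Step 1 - Stopping Cubes.** Suppose that $G\ge0$ on $\mathbb R^d$, that $G(0)\le1$ and $\nabla^2G(0)\preceq I$, and that the third derivatives of $G$ have $(s-3)$-Hölder seminorm at most one.

Its cubic Taylor polynomial is at least $-C$ on the unit ball. So its odd and even parts satisfy $|P_{\rm odd}|-C\le P_{\rm even}\le C$ there. Its coefficients are therefore bounded, and $G$ is bounded in $C^s$ on every fixed ball.

Let $c_2\le1$ be chosen below. For a dyadic cube $Q$ with centre $x_Q$ and side $c_2r_Q$, put
$$G_Q(y)=r_Q^{-s}g(x_Q+r_Qy),\qquad\epsilon_Q=\epsilon\, r_Q^{-s}.$$
Starting from $[0,1)^d$, subdivide $Q$ as long as $\epsilon_Q<1$, $G_Q(0)<1$ and $\nabla^2G_Q(0)\prec I$.

For every terminal cube, $\|G_Q\|_{C^s}\le C_0$ on the unit ball, with $C_0$ independent of $c_2$. This follows from the observation above applied to the parent cube. For the initial cube it follows from $r_Q\ge1$.

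**Step 2 - One Terminal Cube.** We must $O(\epsilon_Q)$-generate $G=G_Q$ on $Q_*=[-c_2/2,c_2/2)^d$. If $\epsilon_Q\ge1$, the zero function suffices. Otherwise, choose constants in the following order.

- Choose $t_*$ and finitely many orthonormal frames such that $[-2t_*,2t_*]^d$ lies in the unit ball and the following holds. Whenever $\nabla^2G(0)\not\prec I$, one of the frames has $\partial_t^2G\ge\frac12$ on this box.
- Nonnegativity gives $|\nabla G(0)|\le C\sqrt{G(0)}$. Choose $c_1<t_*$ so that $G(0)<c_1$ implies $|\partial_tG(\xi,0)|\le t_*/8$ for $\xi\in[-c_1,c_1]^n$.
- Choose $c_2$ so that $Q_*\subset(-c_1,c_1)^d$ in every frame, and so that $G(0)\ge c_1$ implies $G\ge c_1/2$ on $Q_*$.

If $G(0)\ge c_1$, apply (P). Otherwise the cube stopped because of its Hessian. In a suitable frame, $G(\xi,\cdot)$ then has a critical point $p(\xi)$ with $|p|\le t_*/4$. Write
$$G=H+G^\flat,\qquad G^\flat(\xi)=G(\xi,p(\xi))\ge0.$$
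Lemma 5 handles $H$. The identity $\nabla G^\flat=(\nabla_\xi G)(\xi,p(\xi))$ bounds $G^\flat$ in $C^s$. So the induction hypothesis handles $G^\flat$, since $\chi_{d-1}\le\chi_d$.

Taking the union over all cases gives one dictionary for $Q$, of size $C\epsilon_Q^{-\chi_d-\eta}$.

**Step 3 - Summation.** Take the union of these dictionaries over *all* dyadic cubes with $\epsilon_Q<1$, extending each function by zero outside its cube. Since $s(\chi_d+\eta)>d$, the total size is at most
$$C\sum_{j\ge0}2^{jd}(\epsilon2^{js})^{-\chi_d-\eta}\le C\epsilon^{-\chi_d-\eta}.$$
The terminal cubes partition $[0,1)^d$, so the error is $O(\epsilon)$.

**Step 4 - Other Values of $s$.** For $s>4$, use the case $s=4$ and the inequality $d/4\le\theta_d^+/2$.

For $s=3$, convolve $g$ with a nonnegative mollifier of width $\epsilon$. The result is nonnegative, is within $O(\epsilon)$ of $g$, and has $C^{s'}$ norm $O(\epsilon^{3-s'})$ for $3<s'\le4$. Apply the proved case with $s'$ close to $3$. ∎

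### B.4 The Incidence Inequality

We return to the notation of Section 3, so that $u,v\in\mathbb R^n$ and $\ell=t-\tau-u\cdot v$. Let $a,b\ge0$ be Borel functions on $\mathbb R^{n+1}$, with $a$ bounded and compactly supported and $b$ integrable. On the surface $\{\ell=\zeta\}$, consider the measure
$$m_\zeta=a(u,t)\,b(v,\,t-u\cdot v-\zeta)\,du\,dt\,dv.$$
Denote its finite total mass by $\langle a,b\rangle_\zeta$. Define the Radon transforms
$$\mathsf Ra(y)=\int a(u',\tau+u'\cdot v)\,du',\qquad\mathsf R^*b(x)=\int b(v',t-u\cdot v')\,dv'.$$
The marginals of $m_0$ are $a\,\mathsf R^*b\,dx$ and $b\,\mathsf Ra\,dy$.

**Lemma 6 (Incidence Inequality).** *For all $h,\Lambda>0$,*
$$m_0\big\{\mathsf Ra(y)\,\mathsf R^*b(x)>(\Lambda h)^na(x)b(y)\big\}\le n\big(\langle a,b\rangle_{-h}+8\Lambda^{-1/2}\langle a,b\rangle_0\big).$$

*Proof.* **Step 1 - The Plane.** Let $n=1$. The Fourier transform of $\mathsf Ra(v,\cdot)$ at $\omega$ is $\hat a(-\omega v,\omega)$. By Plancherel's theorem,
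$$\|\mathsf Ra-\mathsf Ra(\cdot,\cdot-h)\|_2^2=\iint\frac{|e^{2\pi\mathrm i\omega h}-1|^2}{|\omega|}\,|\hat a(\omega',\omega)|^2\,d\omega'd\omega\le4\pi h\|a\|_2^2.$$
Consequently,
$$\langle a,b\rangle_0\le\langle a,b\rangle_{-h}+4\sqrt h\,\|a\|_2\|b\|_2. \tag{8}$$

For $j\in\mathbb Z$, let
$$a_j=a\,\mathbf 1\{2^ja\le\mathsf R^*b<2^{j+1}a\},\qquad b_j=b\,\mathbf 1\{\mathsf Ra>\Lambda h2^{-j-1}b\}.$$
The set in the lemma has mass at most $\sum_j\langle a_j,b_j\rangle_0$. The $a_j$ have disjoint supports, so $\sum_j\langle a_j,b_j\rangle_{-h}\le\langle a,b\rangle_{-h}$. Also,
$$\sum_j2^j\|a_j\|_2^2\le\int a\,\mathsf R^*b=\langle a,b\rangle_0,\qquad\sum_j2^{-j}\|b_j\|_2^2\le\frac4{\Lambda h}\int b\,\mathsf Ra=\frac{4\langle a,b\rangle_0}{\Lambda h}.$$
Apply (8) to each pair $(a_j,b_j)$, and sum using the Cauchy–Schwarz inequality. This proves the case $n=1$.

**Step 2 - One Coordinate at a Time.** On $\{\ell=0\}$, define for $0\le j\le n$
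$$\begin{aligned}A_j&=\int a\big(u'_{\le j},\,u_{>j},\ \tau+u'_{\le j}\cdot v_{\le j}+u_{>j}\cdot v_{>j}\big)\,du'_{\le j},\\ B_j&=\int b\big(v_{\le j},\,v'_{>j},\ t-u_{\le j}\cdot v_{\le j}-u_{>j}\cdot v'_{>j}\big)\,dv'_{>j}.\end{aligned}$$
Then $A_0=a$, $A_n=\mathsf Ra$, $B_0=\mathsf R^*b$ and $B_n=b$.

Fix $j\ge1$ and freeze $(u_{>j},v_{<j})$. With $t'=t-u_{<j}\cdot v_{<j}$ and $\tau'=\tau+u_{>j}\cdot v_{>j}$, we have $\ell=t'-\tau'-u_jv_j$. Define the planar functions
$$\tilde a(u_j,t')=\int a(u,\,t'+u_{<j}\cdot v_{<j})\,du_{<j},\qquad\tilde b(v_j,\tau')=\int b(v,\,\tau'-u_{>j}\cdot v_{>j})\,dv_{>j}.$$
On $\{\ell=0\}$, direct substitution gives
$$\tilde a=A_{j-1},\qquad\mathsf R\tilde a=A_j,\qquad\tilde b=B_j,\qquad\mathsf R^*\tilde b=B_{j-1}.$$

In these coordinates, integrating $m_\zeta$ over $(u_{<j},v_{>j})$ gives the corresponding planar measure of $(\tilde a,\tilde b)$, for every $\zeta$. In particular, all four quantities above are positive and finite $m_0$-almost everywhere. Apply Step 1 and integrate over the frozen variables:
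$$m_0\{A_jB_{j-1}>\Lambda h\,A_{j-1}B_j\}\le\langle a,b\rangle_{-h}+8\Lambda^{-1/2}\langle a,b\rangle_0.$$
Outside these $n$ exceptional sets, the ratios telescope:
$$\frac{\mathsf Ra\ \mathsf R^*b}{ab}=\prod_{j=1}^n\frac{A_jB_{j-1}}{A_{j-1}B_j}\le(\Lambda h)^n.\qquad∎$$

Let $Y=[0,1]^n\times[-d,1]$. For $\zeta\in[0,1]$, let $\sigma_\zeta$ be the law of $(x,y)$ when $x\in\mathcal X$ and $v\in[0,1]^n$ are independent and uniform and $\tau=t-u\cdot v-\zeta$. This law is supported in $\mathcal X\times Y$. Its $y$-marginal has density at most one, and $\int_0^1\sigma_\zeta\,d\zeta\le dx\,dy$.

**Proposition 2 (The Cost of a Quadratic Zero).** *There is $c_0=c_0(d)>0$ with the following property. Let $P=\sum_{i\le N}a_i(x)b_i(y)$ on $\mathcal X\times Y$, where the $a_i,b_i\ge0$ are Borel, the $a_i$ are bounded and the $b_i$ are integrable. Suppose that $0\le\zeta<\zeta+h\le1$ and*
$$\iint P\,dx\,dy\le M,\qquad\int P\,d\sigma_\zeta\le c_0h^2,\qquad\int|P-h^2|\,d\sigma_{\zeta+h}\le c_0h^2.$$
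*Then $N\ge c(d,M)\,h^{-\theta_d^-}$.*

*Proof.* Put $\alpha_i=\int a_i$, and discard terms with $\alpha_i=0$. Extend all functions by zero. Translate in $\tau$ so that the levels $\zeta$ and $\zeta+h$ become $-h$ and $0$.

The measures $m_0$ of the pairs $(a_i,b_i)$ together define a measure on triples $(i,x,y)$. Its total mass is within $c_0h^2$ of $h^2$. We discard six sets of triples, with $c_1>0$ to be chosen. The bounds on their masses follow from Lemma 6, the hypotheses, and the formulas for the marginals.

| Discarded set | Mass at most |
|---|---|
| $\mathsf Ra_i\,\mathsf R^*b_i>(\Lambda h)^na_ib_i$ | $n(c_0+16\Lambda^{-1/2})h^2$ |
| $P>2h^2$ | $2c_0h^2$ |
| $\mathsf Ra_i<c_1h^2\alpha_i$ | $c_1Mh^2$ |
| $\mathsf R^*b_i<c_1h^2/(N\alpha_i)$ | $c_1h^2$ |
| $a_i\,\mathsf R^*b_i<c_1h^2/N$ | $c_1h^2$ |
| $b_i\,\mathsf Ra_i<c_1h^2/N$ | $c_1(d+1)h^2$ |

For small $c_0,c_1$ and large $\Lambda$, some triple survives. At this triple, $a_ib_i\le P\le2h^2$. The first four rows give
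$$\frac{c_1^2h^4}N\le\mathsf Ra_i\,\mathsf R^*b_i\le2\Lambda^nh^{n+2}.$$
So $N\ge ch^{-(n-2)}=ch^{-(d-3)}$. The first two and last two rows give
$$\frac{c_1^2h^4}{N^2}\le a_ib_i\,\mathsf Ra_i\,\mathsf R^*b_i\le4\Lambda^nh^{n+4}.$$
So $N\ge ch^{-n/2}$ as well. ∎

Taking $\zeta=0$ and $h=\sqrt{\epsilon/c_0}$ gives, for small $\epsilon$,
$$\int_Y\sup_{x\in\mathcal X}|P-\ell^2|\,dy\le\epsilon\quad\Longrightarrow\quad N\ge c\,\epsilon^{-\theta_d^-/2}. \tag{9}$$
By Lemma 3(1), the same lower bound holds for any dictionary that $O(\epsilon)$-generates the functions $\ell(\cdot,y)^2$, $y\in Y$. No measurability assumption on the dictionary is needed.

### B.5 Proof of the Main Theorems

*Proof of Theorems 1 and 2 and of Corollary 1.*

**Step 1 - Upper Bounds.** The upper bound in Theorem 2 was proved in B.3. If $\|f\|_s\le B$, replace $\nu$ by $\|\kappa(\cdot,y)\|_{C^s}\,\nu(dy)$. The densities then lie in the unit ball of $C^s$, and $\nu$ has mass at most $B$. Lemma 3(2) gives the upper bound in Theorem 1.

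On $[0,1]^D$, the norm $\|\cdot\|_0$ controls $\sup_x\mathcal W_1$. Replacing each value by a finitely supported measure within $\epsilon$ changes $\hat T(x)$ by at most $\epsilon$ in $\mathcal W_1$. This proves Corollary 1.

**Step 2 - The Positivity Obstruction.** The bound $M(\epsilon)\ge c\epsilon^{-\theta_d^-/2}$ follows from (9) and the sentence after it.

For Theorem 1, fix $y_0\in Y^+$ and take $f=(1-c')\delta_{y_0}+c'f_\star$, with $c'>0$ so small that $\|f\|_s\le2$. A Borel isomorphism between $Y^+$ and $[0,1]^D$ preserves all our norms, so we may work on $Y^+$.

Given an $N$-mixture, let $b_i$ be the density of the absolutely continuous part of $\mu_i$, and put $a_i=Zw_i/c'$. The integral in (9) is then at most $C\|f-\hat T\|_0$. Hence $E_N(f)\ge cN^{-2/\theta_d^-}$.

**Step 3 - The Dimension Obstruction.** Let $m=2N+2$. Take $m$ disjointly supported bumps $\phi_j$ of height $\epsilon'=cN^{-s/d}$, such that $\|\sum_j\pm\phi_j\|_{C^s}\le1$ for all choices of signs. With $\nu$ uniform on $\{\pm1\}^m$, the density
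$$\kappa(x,y)=1+\sum_jy_j\phi_j(x)$$
defines an RCD with $\|f\|_s\le2$. We identify $\{\pm1\}^m$ with a subset of $[0,1]^D$.

Evaluate any $N$ functions, together with the constant $1$, at the $m$ peaks. They span a subspace $V\subset\mathbb R^m$ of dimension at most $m/2$. The uniform error in approximating $\kappa(\cdot,y)$ from their span is at least
$$\epsilon'\operatorname{dist}_\infty(y,V)\ge\epsilon'\operatorname{dist}_2(y,V)^2/m,$$
where we used $\operatorname{dist}_\infty(y,V)\le1$. The mean of the right side over $y$ is at least $\epsilon'/2$. This gives the remaining lower bound in both theorems. ∎

*Proof of Theorem 3.*

**Step 1 - Lower Bound.** Put $\delta=\epsilon^{1/4}$. Let $\phi$ be a smooth, even probability density supported in the unit ball. Set $a_i=Zw_i$, $b_i=\mu_i*\phi_\delta$ and $P=\sum_ia_ib_i$.

On $Y$, convolving $Z(x)f_\star(x)$ with $\phi_\delta$ gives $\ell^2+O(\delta^2)$. By the smoothing estimate of Appendix A,
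$$P=\ell^2+O(\delta^2)+e,\qquad\iint_{\mathcal X\times Y}|e|\le C\delta^3.$$

Let $h=A\delta$ with $A\ge1$ constant. Averaging over $\zeta\in[0,\delta]$ yields a value of $\zeta$ with $\int|e|\,d(\sigma_\zeta+\sigma_{\zeta+h})\le C\delta^2$. For this value,
$$\int P\,d\sigma_\zeta\le C\delta^2,\qquad\int|P-h^2|\,d\sigma_{\zeta+h}\le C\delta h,$$
with $C$ independent of $A$. For large $A$, Proposition 2 gives $N\ge c\epsilon^{-\theta_d^-/4}$.

**Step 2 - Upper Bound.** Choose a smooth $\psi$ supported in $[-1,1]$, with $\int\psi=0$ and $r^2+\psi(r)>0$ for all $r$. Put
$$\Psi(r)=r^2+h^2\psi(r/h),\qquad\text{so that}\quad\Psi(r)\asymp r^2+h^2.$$
For small $h$, $f_h(x)=Z(x)^{-1}\Psi(\ell(x,y))\,dy$ is a probability measure on $Y^+$. It arises from $f_\star(x)$ by moving mass $O(h^3)$ a distance $O(h)$ in the $\tau$-direction. So $\mathcal W_1(f_h(x),f_\star(x))\le Ch^4$.

On a cube of side $h^{1+\eta}$, the function $\Psi(\ell(\cdot,y))$ varies by a bounded factor and is at least $ch^2$. It is also within $O(h^4)$ of a Taylor polynomial of bounded degree. Cones are invariant under scaling, so Lemma 1 gives a dictionary of size $Ch^{-d(1+\eta)}$ that $O(h^4)$-generates all these functions.

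Divide the dictionary by $Z$, apply Lemma 3(2), and quantize the values. Taking $h=c\epsilon^{1/4}$ and renaming $\eta$ completes the proof. ∎

## Appendix C: Proof from the Applications Section

*Proof of Corollary 2.* Let $d=m-1\ge7$, so that $\theta_d^\pm=m-4$.

**Step 1 - Lower Bound.** We use Yannakakis's passage from lifts to factorizations [18]. Let $s_1,\dots,s_N\ge0$ be the inequalities of a lift of $P$, in the variables $(X,z)$.

For $x=(u,t)\in\mathcal X$, put $\bar x=(u,t,1)$. The functional $X\mapsto\bar x^\top X\bar x$ is nonnegative on the lift. By Farkas's lemma, it equals $\sum_ia_i(x)s_i(X,z)$ there, with $a_i(x)\ge0$.

For $y=(v,\tau)\in Y$, take $\bar y=(-v,1,-\tau)$ and $X=\bar y\bar y^\top+\epsilon|\bar y|^2I\in P$. Then $\bar x^\top X\bar x=\ell(x,y)^2+O(\epsilon)$. So the dictionary $(a_i)$ $O(\epsilon)$-generates every $\ell(\cdot,y)^2$, and (9) gives $N\ge c\epsilon^{-(m-4)/2}$.

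**Step 2 - Upper Bound.** For a unit vector $y\in\mathbb R^m$, consider $q_y(x)=(x\cdot y)^2+\epsilon|x|^2$ on the face $\{x_i=1\}$ of $[-1,1]^m$.

If $|y_j|\le1/(2m)$ for all $j\ne i$, then $q_y\ge1/16$ on the face, and Lemma 1 applies. Otherwise, take $t=x_j$ for some $j\neq i$ with $|y_j|>1/(2m)$. Then $q_y\asymp(t-p)^2+\epsilon$, where $p$ is affine with bounded coefficients. Proposition 1 applies on a fixed box containing the face, with $\delta=\sqrt\epsilon$ and $L=1$.

Each face thus has a dictionary of size $C\epsilon^{-(m-4)/2-\eta}$ whose cone contains every $q_y$ exactly. Let $P$ consist of the matrices whose quadratic form lies, on each of these $m$ faces, in the corresponding cone.

These conditions are linear equations in the matrix and the coefficients, together with one sign constraint per coefficient. Every matrix in $P$ is positive semidefinite. By the spectral theorem, $P$ contains $X+\epsilon\operatorname{tr}(X)I$ for every $X\succeq0$. ∎
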